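# Convergence of the Gradient Descent Algorithm with Penalty for Recurrent Neural Networks at Learning Rates Independent of the Initial Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies batch gradient descent with a quadratic penalty for fully recurrent networks. For a single neuron, Ding and Wang proved convergence assuming that the feedback weight stays bounded throughout training. Standard arguments remove this assumption, but need a learning rate that shrinks as the initial weights grow. For saturating activations, we prove that a bound on the *initial feedback weights* is enough: one learning rate then gives monotonicity, boundedness and convergence for all initial input weights. For logistic and tanh networks trained on sequences of length $J$, every small learning rate $\eta$ succeeds from a Gaussian initialization of any variance with probability $1-O(\eta^{1/(2J-2)}\log(1/\eta))$. For $J\ge3$ this exponent is optimal for monotone convergence. A qualitative version covers gated and deep networks. We also construct a tanh neuron that has a divergent weight sequence at every small learning rate.

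**Keywords:** *recurrent neural networks, gradient descent algorithm, penalty term, learning rate, boundedness, convergence*

## 1. Introduction

A recurrent neural network (RNN) applies the same feedback weights at every time step, so the derivatives of its error can grow like a high power of these weights. This complicates the analysis of gradient training [2]. Kuan *et al.* [3] obtained probabilistic convergence results for online training, and Xu *et al.* [4] obtained deterministic results for batch training with bounded weights. Ding and Wang [1] added a penalty term and proved monotonicity, boundedness and convergence for one recurrent neuron. They assume that the feedback weights $w_0^m$ form a bounded sequence. Their proof needs a learning rate that is small in terms of $\sup_m|w_0^m|$, a quantity that itself depends on the learning rate.

General optimization theory removes this assumption on bounded sets of initial values. The classical argument bounds the Hessian on a level set [5, §1.2], and the Kurdyka–Łojasiewicz inequality then gives convergence of the weights [6–8]. The closest general result is that of Josz [9]. For a definable function with locally Lipschitz gradient and bounded gradient flow trajectories, it gives one learning rate for each *bounded* set of initial values. The step sizes in [10] also depend on the initial point. Recent analyses of general architectures either bound the smoothness constant on a ball containing the iterates [11, 12] or restrict each step in terms of the current weight norm [13]. Divergent examples are known for linear RNNs [14] and for specially constructed objectives [15].

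We obtain one constant learning rate on *unbounded* sets of initial values, although the gradient is not globally Lipschitz. These sets contain all points with bounded feedback weights, and also cones of almost full solid angle. We determine the optimal exponents for monotone convergence and show that some initial values must be excluded.

The main new tool is a finite sequence of Lyapunov functions, each penalizing only the feedback weights and those input directions that have left saturation. We also use the classical approximation of sigmoid networks with large weights by threshold networks (see [18]). Our examples exploit the walls and valleys of recurrent error surfaces described in [16, 17].

Section 2 fixes the network and the algorithm. Section 3 states the results, and Section 4 proves the convergence theorems. Section 5 gives two examples that show their limits.

## 2. Network Structure and Learning Method with Penalty

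The network has $N$ neurons and $P$ external inputs. Its weights form a matrix $w=(W,V)$, where $W\in\mathbb R^{N\times N}$ contains the feedback weights and $V\in\mathbb R^{N\times P}$ the input weights. We use Euclidean (Frobenius) norms, and operator norms for Hessians.

Let $J\ge2$, and let the inputs $\xi^1,\dots,\xi^J\in\mathbb R^P$ be not all zero. With the activation $g$ acting componentwise, put

$$\zeta^0=0,\qquad u^j=\begin{pmatrix}\zeta^{j-1}\\ \xi^j\end{pmatrix},\qquad S^j=wu^j,\qquad \zeta^j=g(S^j). \tag{1}$$

The neurons in a set $I\subset\{1,\dots,N\}$ have targets $O_i^j$, and the others are hidden. For $\lambda>0$ the error function is

$$E(w)=L(w)+\lambda\|w\|^2,\qquad L(w)=\frac12\sum_{j=1}^J\sum_{i\in I}(O_i^j-\zeta_i^j)^2. \tag{2}$$

Starting from $w^0=(W^0,V^0)$, the algorithm is

$$w^{m+1}=w^m-\eta\nabla E(w^m)=q\,w^m-\eta\nabla L(w^m),\qquad q=1-2\eta\lambda. \tag{3}$$

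We write $\Delta w^m=w^{m+1}-w^m$, and similarly for other sequences. The model of [1] is the case $N=1$, $W=w_0$.

## 3. Main results

Our assumptions concern only the activation.

**(A1)** $g\in C^2(\mathbb R)$, and $g,g',g''$ are bounded.

**(B1)** $|g'(t)|\le\psi(|t|)$ for a nonincreasing integrable function $\psi$ on $[0,\infty)$.

**(B2)** Condition (B1) holds with $\psi(t)=Ce^{-\alpha t}$ for some $\alpha>0$.

**Remark.** Condition (A1) is the smoothness assumption of [1]. Condition (B1) takes the place of the assumption in [1] on the whole sequence of feedback weights. The logistic function, tanh and erf satisfy (B2), and arctan satisfies (B1).

The letters $c,C,K$ denote positive constants that may depend on $g$, $\lambda$, the network size and the training data, including $J$. They never depend on $w^0$, $\eta$, $m$ or $r$. The values of $c$ and $C$ may change between occurrences. *Definable* means definable in an o-minimal expansion of the real field [19].

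**Theorem 1.** Assume (A1) and (B1). For every $r\ge2$ there is $R=R(r)\ge r$ with the following property. If

$$\|W^0\|\le r,\qquad V^0\text{ is arbitrary},\qquad 0<\eta\le cR^{-(2J-2)},$$

then:

(a) $E(w^{m+1})\le E(w^m)-\frac\eta2\|\nabla E(w^m)\|^2$ for all $m$.

(b) $E(w^m)$ converges and $\nabla E(w^m)\to0$. For every $\varepsilon>0$, we have $\|\nabla E(w^m)\|\le\varepsilon$ for some
$$m\le1+\frac{\log(1+\|w^0\|)}{2\eta\lambda}+\frac{CR^2}{\eta\varepsilon^2}.$$

(c) $\|w^m-q^mw^0\|\le R$ for all $m$, and $\frac12\le q<1$.

(d) The sequence $w^m$ converges to a stationary point if $g$ is analytic or definable, or if $E$ has finitely many stationary points in the ball $\|w\|\le R$.

Under (B2) one can take $R=Cr$.

Conclusion (c) says that training stays within a fixed distance of pure weight decay. In particular $\sup_m\|W^m\|\le r+R$, so the boundedness hypothesis of [1] becomes a conclusion, uniformly in $V^0$.

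For comparison, the level set argument requires $\eta$ of order $(1+\|w^0\|)^{-(2J-2)}$, and its usual iteration bound is $O((1+\|w^0\|)^{2J}\varepsilon^{-2})$. For fixed $r$, Theorem 1 allows a fixed $\eta$ and gives $O(1+\log(1+\|w^0\|)+\varepsilon^{-2})$ iterations. The deduction of (d) from (a) and (c) is known.

The feedback weights may also be arbitrarily large, provided $w^0$ keeps away from finitely many hyperplanes. Under (B1) the limits $g(\pm\infty)$ exist. Let $\mathcal U$ be the finite set of nonzero vectors $(\sigma,\xi^j)$ with $\sigma\in\{0,g(0),g(-\infty),g(+\infty)\}^N$, and put

$$\mu(w)=\min\{|(wu)_i|:\ u\in\mathcal U,\ 1\le i\le N\}.$$

**Theorem 2.** Assume (A1) and (B2). There are constants $c,C,K$ such that, for $r\ge2$ and $0<\eta\le cr^{-(2J-2)}$, conclusions (a)–(d) hold with $R=Cr$ whenever

$$\mu(w^0)\ge K\,\frac{\log r}{r}\,\|W^0\|. \tag{4}$$

Consequently, suppose that $w^0$ is random and that $w^0/\|w^0\|$ has density at most $D$ with respect to the uniform distribution on the sphere. For $0<\eta\le c$, conclusions (a)–(d) hold with $R=C\eta^{-1/(2J-2)}$ with probability at least

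$$1-CD\,\eta^{1/(2J-2)}\log(1/\eta). \tag{5}$$

Nothing is assumed about $\|w^0\|$. For independent $\mathcal N(0,s^2)$ weights, or independent uniform weights on $[-s,s]$, the bound (5) does not depend on $s$.

In qualitative form, this holds well beyond the architecture (1).

**Theorem 3.** Let $d\ge2$, and let $L:\mathbb R^d\to[0,\infty)$ be any definable $C^2$ function with $L(w)=O(\|w\|^\gamma)$ at infinity for some $\gamma<2$. Put $E=L+\lambda\|\cdot\|^2$. There is a closed null subset $\Theta$ of the unit sphere with the following property. For every compact set $\Gamma$ of unit vectors disjoint from $\Theta$, there are $\eta_\Gamma,C_\Gamma>0$ such that, whenever $0<\eta\le\eta_\Gamma$ and $w^0/\|w^0\|\in\Gamma$, conclusion (a) holds,

$$\|w^m\|\le2q^m\|w^0\|+C_\Gamma,$$

and $w^m$ converges to a stationary point of $E$.

Theorem 3 applies to stacked LSTM and GRU networks with a trainable linear readout and softmax cross-entropy error. Their hidden outputs are bounded, so $\gamma=1$, and they are definable by Wilkie's theorem [20]. The statement is false for $\gamma>2$, as $L=(1+\|w\|^2)^{\gamma/2}$ shows.

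The last theorem concerns the single neuron of [1].

**Theorem 4.** Let $N=P=1$, $g=\tanh$ and $\lambda>0$.

(i) For every $J\ge3$ there are training data and constants $M,c>0$ with the following property. Let $\eta$ be sufficiently small, $r=(M/\eta)^{1/(2J-2)}$ and $w^0\sim\mathcal N(0,r^2\,\mathrm{Id})$. With probability at least $c\eta^{1/(2J-2)}$, we have $|W^0|\le3r$ and $E(w^{m+1})>E(w^m)$ for some $m$.

(ii) For every $J\ge4$ there are training data such that, for every $0<\eta\le1/(4\lambda)$, some initial value satisfies
$$0<W^0\le C\eta^{-1/(J-3)},\qquad W^m\ge(5/4)^mW^0\quad\text{for all }m.$$

By (i), the exponent $2J-2$ in Theorem 1 under (B2) cannot be lowered, and (5) is optimal up to its logarithm. By (ii), no small learning rate gives bounded weights from all initial values, despite the penalty.

The optimality in (i) concerns monotone convergence. If only convergence is required, our results place the best exponent in Theorem 1 between $J-3$ and $2J-2$, and we do not determine it. We also do not optimize the dependence of the constants on the data or the network size.

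## 4. Proofs

We prepare five lemmas. Throughout, $\eta\lambda\le1/4$, so that $1/2\le q<1$.

**Lemma 1.** Assume (A1). Then $L$ is bounded, and $\nabla L=\sum_j\delta^j(u^j)^T$ for vectors $\delta^j\in\mathbb R^N$ with the following property. If $\rho\ge1$, $\|W\|\le\rho$ and $V$ is arbitrary, then

$$|\delta_i^j|\le C\rho^{J-1}|g'(S_i^j)|,\qquad \|\nabla L\|\le C\rho^{J-1},\qquad\|\nabla^2L\|\le C\rho^{2J-2}. \tag{6}$$

**Proof.** The vectors $\zeta^j$ and $u^j$ are bounded, and so is $L$. Let $\epsilon_i^j=\zeta_i^j-O_i^j$ for $i\in I$, and $\epsilon_i^j=0$ otherwise. The chain rule gives the formula for $\nabla L$ with

$$\delta^{J+1}=0,\qquad\delta^j=\operatorname{diag}(g'(S^j))\,(\epsilon^j+W^T\delta^{j+1}).$$

Backward induction gives the first two bounds.

Let dots denote derivatives along a line of unit speed in weight space. Then

$$\dot S^j=\dot wu^j+W\dot\zeta^{j-1},\qquad\ddot S^j=2\dot W\dot\zeta^{j-1}+W\ddot\zeta^{j-1}.$$

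Componentwise, $\dot\zeta^j=g'(S^j)\dot S^j$ and $\ddot\zeta^j=g''(S^j)(\dot S^j)^2+g'(S^j)\ddot S^j$. Induction yields $\|\dot\zeta^j\|\le C\rho^{j-1}$ and $\|\ddot\zeta^j\|\le C\rho^{2j-2}$, which give the third bound. ∎

**Lemma 2.** For any $C^2$ function $L$, inequality (a) holds at step $m$ if one of the following holds on the whole segment $[w^m,w^{m+1}]$:

(i) $\eta\|\nabla^2E\|\le1$;

(ii) $\|\nabla L\|\le\lambda\|w^m\|/8$.

**Proof.** Case (i) follows from Taylor's formula. In case (ii), put $\varepsilon=\lambda\|w^m\|/8$ and $G=\|\nabla E(w^m)\|$. Then $G\ge8\varepsilon$. Expanding the penalty and integrating $\nabla L$ along the segment gives

$$E(w^{m+1})-E(w^m)\le-\eta G^2+\lambda\eta^2G^2+2\varepsilon\eta G\le-\tfrac\eta2G^2.\qquad∎$$

The next lemma is the main step. Monotonicity of $E$ alone would allow the large penalty $\lambda\|V^0\|^2$ to be converted into large feedback weights. We show that this does not happen.

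**Lemma 3.** Assume (A1) and (B1). For every $r\ge2$ there is $Y_*\ge r$ such that $\|W^0\|\le r$ and $\eta\le cY_*^{-(2J-2)}$ imply (a) and

$$\|w^m-(0,q^mV^0)\|\le Y_*\qquad\text{for all }m.$$

Under (B2), $Y_*\le Cr$.

**Proof.** Put $z^m=(0,q^mV^0)$ and $y^m=w^m-z^m$. Then

$$y^0=(W^0,0),\qquad y^{m+1}=qy^m-\eta\nabla L(w^m). \tag{7}$$

*Step 1: division into stages.* There are $n=NJ$ pairs $l=(i,j)$. For each pair write $S_l=S_i^j$, $\delta_l=\delta_i^j$ and $h_l=(0,e_i(\xi^j)^T)$, where $e_i$ is the $i$th unit vector. Thus

$$S_l=(W\zeta^{j-1})_i+\langle w,h_l\rangle,\qquad\nabla L=(\nabla_WL,0)+\sum_l\delta_lh_l. \tag{8}$$

Let $\beta_l^m=|\langle z^m,h_l\rangle|=q^m\beta_l^0$. Number the pairs so that $\beta_1^0\le\dots\le\beta_n^0$, and set $\beta_0^m=0$.

There is $H\ge1$, depending only on $N$ and the inputs, with the following property. For every subfamily of the $h_l$, the orthogonal projection of any $z$ onto its span has norm at most $H\max|\langle z,h_l\rangle|$, the maximum being over that subfamily. Indeed, this maximum is a norm on the span, and there are finitely many subfamilies.

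Put

$$\Psi(A)=\psi(A/4)+\int_{A/8}^\infty\psi(t)\,dt,\qquad C_1=\sqrt{\frac{1+\sup L}{\lambda}}+\frac1{2\lambda}.$$

Then $\Psi(A)\to0$ as $A\to\infty$. Starting from $Y_{-1}=r$ and $A_0=0$, define $Y_0,A_1,Y_1,\dots,A_n,Y_n$ successively so that

$$Y_k=2Y_{k-1}+2HA_k+C_1,\qquad A_{k+1}\ge C_2Y_k,\qquad C_3Y_k^{2J-2}\Psi(A_{k+1})\le1. \tag{9}$$

Here $C_2,C_3\ge1$ are large constants determined by the estimates below. The numbers in (9) do not depend on $V^0$ or $\eta$. Set $Y_*=Y_n$. Under (B2) we may take $A_{k+1}=C_4Y_k$ with one sufficiently large constant $C_4$, and then $Y_*\le Cr$.

By Lemma 1, we can choose $c$ so that

$$\eta\|\nabla L\|\le1,\qquad\eta(\|\nabla^2L\|+2\lambda)\le1\qquad\text{whenever }\|W\|\le2Y_*. \tag{10}$$

Define the *stage* at time $m$ by

$$k(m)=\max\{k\in\{0,\dots,n\}:\beta_k^m\le A_k\}.$$

It is nondecreasing in $m$. We prove by induction that

$$\|y^{m+1}\|\le Y_{k(m)}. \tag{11}$$

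Suppose that (11) holds for $m<m_1$. Put $k=k(m_1)$ and $Y=Y_k$, and let $m_0$ be the first time of stage $k$. Then $\|y^{m_0}\|\le Y_{k-1}$, and $\|y^m\|\le Y$ for $m_0\le m\le m_1$. In Steps 2 and 3, $m$ lies in this range.

Let $\Pi$ be the orthogonal projection onto the span of all matrices $(W,0)$ together with $h_1,\dots,h_k$, and let $Q=\mathrm{Id}-\Pi$. By the definition of the stage,

$$\|\Pi z^m\|\le HA_k\le Y,\qquad\beta_l^m>A_{k+1}\quad(l>k). \tag{12}$$

The Lyapunov function for this stage is

$$\Phi(w)=L(w)+\lambda\|\Pi w\|^2.$$

*Step 2: $\Phi$ increases by at most $1$ during the stage.* From (3), (6), (7), (10) and (12), we have $\|W^{m+1}\|\le2Y$ and

$$\|\Delta y^m\|,\ \|\Pi\Delta w^m\|\le\min\{2Y,\ C\eta Y^{J-1}\}. \tag{13}$$

Split the step at the point $\tilde w=w^m+\Pi\Delta w^m$. Since $\Pi\Delta w^m=-\eta\Pi\nabla\Phi(w^m)$, Taylor's formula and (10) give $\Phi(\tilde w)\le\Phi(w^m)$.

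On the remaining segment from $\tilde w$ to $w^{m+1}$, the component $\Pi w$ is constant and the feedback block equals $W^{m+1}$. The points of this segment are

$$(1-2\eta\lambda t)z^m+\big[y^m+t\Delta y^m+(1-t)\Pi\Delta w^m\big],\qquad0\le t\le1,$$

and the bracket has norm at most $3Y$. By (8), (9) and (12), if $C_2$ is large enough, then for $l>k$

$$|S_l|\ge\tfrac12\beta_l^m-CY\ge\tfrac14\beta_l^m,\qquad\text{so}\qquad|\delta_l|\le CY^{J-1}\psi(\beta_l^m/4). \tag{14}$$

These bounds also hold at $w^m$.

By (8), $Q\nabla L=\sum_{l>k}\delta_lQh_l$. Also $Q\Delta w^m=\Delta z^m+\Delta y^m-\Pi\Delta w^m$. Since $\beta_l^m\ge1$ for $l>k$, (13) gives $|\langle h_l,Q\Delta w^m\rangle|\le C\eta Y^{J-1}\beta_l^m$. Integrating along the segment, we obtain

$$\Phi(w^{m+1})-\Phi(w^m)\le CY^{2J-2}\sum_{l>k}\eta\beta_l^m\,\psi(\beta_l^m/4).$$

Now $2\eta\lambda\beta_l^m=\beta_l^m-\beta_l^{m+1}$ and $\beta_l^{m+1}\ge A_{k+1}/2$. As $\psi$ is nonincreasing,

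$$\sum_{m=m_0}^{m_1}2\eta\lambda\beta_l^m\,\psi(\beta_l^m/4)\le\int_{A_{k+1}/2}^\infty\psi(t/4)\,dt\le4\Psi(A_{k+1}).$$

Hence, if $C_3$ is large enough, (9) and (14) give

$$\Phi(w^{m_1+1})\le\Phi(w^{m_0})+1,\qquad\|Q\nabla L(w^m)\|\le1. \tag{15}$$

For $k=n$ the sums over $l>k$ are empty, and (15) holds as well.

*Step 3: closing the induction.* The first inequality in (15) yields

$$\|\Pi w^{m_1+1}\|\le\|\Pi w^{m_0}\|+\sqrt{(1+\sup L)/\lambda}.$$

Together with (12), this gives

$$\|\Pi y^{m_1+1}\|\le Y_{k-1}+2HA_k+\sqrt{(1+\sup L)/\lambda}.$$

The second inequality in (15) and (7) give $\|Qy^{m+1}\|\le q\|Qy^m\|+\eta$. Hence $\|Qy^{m_1+1}\|\le Y_{k-1}+1/(2\lambda)$. The sum of the two bounds is $Y_k$, which proves (11).

In particular $\|W^m\|\le Y_*$ for all $m$, so (a) follows from (10) and Lemma 2(i). ∎

**Lemma 4.** Assume (A1) and (B2), and let $K$ be sufficiently large. Let $r\ge2$. Suppose that the feedback block of $z$ has norm $\rho\ge r/2$ and that $\mu(z)\ge K\rho(\log r)/r$. Then

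$$\|\nabla L(z+y)\|\le\lambda/8\qquad\text{for all }\|y\|\le1.$$

**Proof.** Put $p=1+\rho\ge2$, $\mu=\mu(z)$ and $\theta=e^{-\alpha\mu/2}$. The function $\log(1+t)/t$ is decreasing and $1+r/2\le r$. Therefore

$$\mu\ge\tfrac K2\log p,\qquad\theta\le p^{-\alpha K/4}. \tag{16}$$

Define the threshold network at $z$ by

$$\sigma^0=0,\qquad\bar u^j=(\sigma^{j-1},\xi^j),\qquad\sigma^j=\lim_{t\to+\infty}g(t\,z\bar u^j).$$

Each $\bar u^j$ is zero or belongs to $\mathcal U$. At $w=z+y$ we have $\|W\|\le p$ and

$$S^j=z\bar u^j+y\bar u^j+W(\zeta^{j-1}-\sigma^{j-1}).$$

We claim that $\|\zeta^j-\sigma^j\|\le(C_5p)^j\theta$, with $C_5\ge1$ independent of $K$. This is clear for $j=0$. Suppose that it holds for $j-1$.

If $\bar u^j=0$, then $\sigma^j=g(0)$ and $\|S^j\|\le p(C_5p)^{j-1}\theta$. The claim follows because $g'$ is bounded.

If $\bar u^j\ne0$, take $K$ so large that $(C_5p)^J\theta\le1$, which is possible by (16). Then $\|S^j-z\bar u^j\|\le C+1\le\mu/2$ for large $K$. So $S_i^j$ has the sign of $(z\bar u^j)_i$ and modulus at least $\mu/2$. By (B2), both $|\zeta_i^j-\sigma_i^j|$ and $|g'(S_i^j)|$ are at most $C\theta$. The claim follows.

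Now apply Lemma 1. If $\bar u^j\ne0$, then $\|\delta^j\|\le Cp^{J-1}\theta$. If $\bar u^j=0$, then $\|\delta^j\|\le Cp^{J-1}$ and $\|u^j\|\le Cp^{J-1}\theta$. Thus $\|\nabla L(w)\|\le Cp^{2J-2-\alpha K/4}$, which is at most $\lambda/8$ for large $K$. ∎

The last lemma collects known facts.

**Lemma 5.** Let $E\ge0$ be $C^2$, and let $w^m$ be a bounded sequence generated by (3) and satisfying (a). Then $E(w^m)$ converges and $\nabla E(w^m)\to0$. The sequence converges if $E$ is analytic or definable, or if it has finitely many cluster points.

**Proof.** Summing (a) gives the first assertions and $\Delta w^m\to0$. The cluster set of a bounded sequence with vanishing steps is connected, which settles the last case.

Analytic and definable functions have the Kurdyka–Łojasiewicz property (see [6–8]). By [7, Theorem 2.9], a bounded sequence converges for such a smooth function if there are $a,b>0$ with

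$$E(w^{m+1})+a\|\Delta w^m\|^2\le E(w^m),\qquad\|\nabla E(w^{m+1})\|\le b\|\Delta w^m\|.$$

The first inequality is (a). The second follows from (3), since $\nabla E$ is Lipschitz on bounded sets. ∎

**Proof of Theorem 1.** Lemma 3 gives (a) and (c) with $R=2Y_*$. By (c), all cluster points lie in $\|w\|\le R$. Lemma 5 then gives (d) and the limits in (b).

Let $m_1=\lceil\log(1+\|w^0\|)/(2\eta\lambda)\rceil$. By (c), $\|w^{m_1}\|\le R+1$, so $E(w^{m_1})\le CR^2$. Summing (a) from $m_1$ gives

$$\sum_{m\ge m_1}\|\nabla E(w^m)\|^2\le CR^2/\eta,$$

which proves the iteration bound. ∎

**Proof of Theorem 2.** Put $z^m=q^mw^0$ and $y^m=w^m-z^m$. Let $m_*$ be the first index with $q^{m_*}\|W^0\|\le r$. Condition (4) is invariant under positive scaling. Hence, if $m<m_*$ and $\|y^m\|\le1$, Lemma 4 gives

$$\|y^{m+1}\|\le q+\eta\lambda/8\le1.$$

So $\|y^m\|\le1$ for all $m\le m_*$.

For $m<m_*$, every point of $[w^m,w^{m+1}]$ has the form $tz^m+y$ with $1/2\le t\le1$ and $\|y\|\le1$. Also $\|w^m\|\ge r-1\ge1$. Lemmas 4 and 2(ii) give (a) at these steps.

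At time $m_*$ we have $\|W^{m_*}\|\le2r$. Theorem 1, started from $w^{m_*}$, gives (a) for $m\ge m_*$ and $\|w^m-q^{m-m_*}w^{m_*}\|\le Cr$. Since $\|y^{m_*}\|\le1$, conclusion (c) follows. Conclusions (b) and (d) follow from (a) and (c) as before.

For (5), choose $r$ so that $\eta=cr^{-(2J-2)}$. Then $r\ge2$ when $\eta$ is small. If (4) fails, $w^0/\|w^0\|$ lies within distance $C(\log r)/r$ of one of finitely many fixed hyperplanes. This event has probability at most $CD(\log r)/r$. ∎

**Proof of Theorem 3.** We use two facts from [19, Chapters 3 and 4]. First, the members of a definable family of sets have a uniformly bounded number of connected components. Second, $\dim(\overline F\setminus F)<\dim F$ for every nonempty definable set $F$.

Assume $\gamma\ge1$, and fix a rational $\beta\in(\gamma-1,1)$. By the first fact, $L$ has a uniformly bounded number of intervals of monotonicity on lines parallel to the axes. Fubini's theorem gives $\int_{\|w\|\le2\rho}\|\nabla L\|=O(\rho^{d-1+\gamma})$. Hence

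$$\operatorname{vol}\{w:\rho\le\|w\|\le2\rho,\ \|\nabla L(w)\|>\|w\|^\beta\}=o(\rho^d)\qquad(\rho\to\infty). \tag{17}$$

Let $\mathbb S$ be the unit sphere. Consider the open definable set

$$B=\{(\theta,t)\in\mathbb S\times(0,1):\|\nabla L(\theta/t)\|>t^{-\beta}\},$$

and let $F$ be its boundary relative to $\mathbb S\times(0,1)$. Put $\Theta=\{\theta:(\theta,0)\in\overline F\}$. Applying the second fact twice gives $\dim F\le d-1$ and $\dim\Theta\le d-2$. Thus $\Theta$ is closed and null.

Each $\theta\notin\Theta$ has a connected neighborhood $U$ such that $U\times(0,t_0)$ misses $F$ for some $t_0>0$. This product is either contained in $B$ or disjoint from $B$, and (17) excludes the first alternative. By compactness of $\Gamma$, there are $\delta\in(0,1/2)$ and $\rho_*>0$ such that

$$\|\nabla L(\rho(\theta+y))\|\le2\rho^\beta\qquad(\theta\in\Gamma,\ \|y\|\le\delta,\ \rho\ge\rho_*/2). \tag{18}$$

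Write $w^m=\rho_m(\theta+y^m)$, where $\rho_m=q^m\|w^0\|$ and $y^0=0$. If $\rho_m>\rho_*$ and $\|y^m\|\le\delta$, then $\|\Delta y^m\|\le4\eta\rho_m^{\beta-1}$. Moreover,

$$\sum_{m:\,\rho_m>\rho_*}4\eta\rho_m^{\beta-1}\le\frac{4\eta\rho_*^{\beta-1}}{1-q^{1-\beta}}\le\frac{2\rho_*^{\beta-1}}{(1-\beta)\lambda}.$$

Enlarge $\rho_*$ so that the last expression is at most $\delta$ and $2\rho_*^{\beta-1}\le\lambda/16$. By induction, $\|y^m\|\le\delta$ up to and including the first index $m_*$ with $\rho_{m_*}\le\rho_*$. For $m<m_*$, estimate (18) holds on the whole segment $[w^m,w^{m+1}]$, so Lemma 2(ii) gives (a). Also $\|w^{m_*}\|\le2\rho_*$.

The level set argument finishes the proof. The set $\Omega=\{E\le\max_{\|w\|\le2\rho_*}E(w)\}$ is compact and independent of $w^0$. Choose $\eta_\Gamma\le1/(4\lambda)$ so that $\eta_\Gamma\|\nabla E\|\le1$ and $\eta_\Gamma\|\nabla^2E\|\le1$ within distance $1$ of $\Omega$. By Lemma 2(i) and induction, (a) holds and $w^m\in\Omega$ for all $m\ge m_*$. Lemma 5 gives convergence. ∎

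## 5. Examples

This section proves Theorem 4. We write $w=(a,v)\in\mathbb R^2$, where $a$ is the feedback weight. Both examples contain a run of zero inputs. For $a>0$ and $k\ge1$, define

$$\chi_0=\tanh s,\qquad\chi_i=\tanh(a\chi_{i-1}),\qquad\Lambda_k(a,s)=\frac12\sum_{i=0}^k\chi_i^2,\qquad\varphi(x)=\frac12\tanh^2x.$$

**Lemma 6.** The function $\Lambda_k$ is even in $s$ and nondecreasing in $|s|$, and

$$a^i|s|^l\,|\partial_a^i\partial_s^l\Lambda_k|\le C\qquad(i+l\le2). \tag{19}$$

Moreover, $\Lambda_k(a,a^{-k}x)$ extends smoothly, as a function of $(1/a,x)$, to $1/a=0$, where it equals $\varphi(x)$.

**Proof.** The first assertion is clear. For $g=\tanh$ we have $|tg'(t)|+|t^2g''(t)|\le C|g(t)|$. If each of $D,D'$ is $a\partial_a$ or $s\partial_s$, induction therefore gives $|D\chi_i|+|DD'\chi_i|\le C|\chi_i|$. This proves (19).

The function $h(\varepsilon,t)=\tanh(\varepsilon t)/\varepsilon$ is smooth, with $h(0,t)=t$. For $s=a^{-k}x$, the quantities $f_i=a^{k-i}\chi_i$ satisfy $f_0=h(a^{-k},x)$ and $f_i=h(a^{i-k},f_{i-1})$. So they are smooth in $(1/a,x)$. At $1/a=0$ we get $\chi_i=0$ for $i<k$ and $\chi_k=\tanh x$. ∎

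**Proof of Theorem 4(i).** Take

$$(\xi^1,\dots,\xi^J)=(1,0,\dots,0),\qquad(O^1,\dots,O^J)=(-1,0,\dots,0).$$

With $k=J-1\ge2$, we have $L=\Lambda_k(a,v)+\tanh v+\frac12$. This function also satisfies (19). We show that trajectories enter a narrow valley around $v=0$, in which very few can remain monotone.

We use the following elementary bounds:

- $\varphi''\ge\frac14$ on $[-\frac12,\frac12]$, and $\varphi'\ge\frac14$ on $[\frac12,1]$;
- $e^{-2x}\le\varphi'(x)\le4e^{-2x}$ and $\varphi''(x)\le-e^{-2x}$ for $x\ge1$.

Fix $B=400e^29^k$, $X=2B+2$ and $M=100e^{2X}$. Let $\eta=Mr^{-2k}$, with $r$ sufficiently large.

*Step 1: inside the valley.* Use the coordinates $p=a/r$ and $x=a^kv$. By Lemma 6, the error $\tilde L(p,x)$ in these coordinates tends to $\frac12+\varphi(x)$ in $C^2$ on compact subsets of $\{p>0\}$ as $r\to\infty$. One step of (3) is

$$p_+=qp-\eta r^{-2}(\tilde L_p+kx\tilde L_x/p),\qquad x_+=(p_+/p)^k(qx-Mp^{2k}\tilde L_x).$$

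This map tends in $C^1$ on compact sets to $(p,x)\mapsto(p,f)$, where $f=x-Mp^{2k}\varphi'(x)$. Since $\eta r^2\to0$, the change of the penalty in one step tends to zero. The change of $E$ thus tends to $\varphi(f)-\varphi(x)$, uniformly on compact sets.

Let $1\le p\le3$. The elementary bounds give $f\ge x-B>0$ for $x\ge X-1$, and $f\le x-100$ for $X-1\le x\le X$. For large $r$ we deduce three facts.

1. If $\frac12\le|x|\le1$, the next step increases $E$. Indeed, $|f|\ge M/4-1\ge2$.
2. If $|x|\le X$ and the next step does not increase $E$, then $|x_+|\le X$. For $|x|\ge X-1$ this follows from the bounds on $f$. For $|x|\le X-1$ it follows from $\varphi(X)>\varphi(X-1)$.
3. On each of the rectangles $[1,3]\times[-X,-1]$, $[1,3]\times[-\frac12,\frac12]$ and $[1,3]\times[1,X]$, the step is injective and its Jacobian has modulus at least $60$. Indeed, the limit map is an embedding there with $|f_x|\ge100$, and embeddings of compact rectangles are stable under small $C^1$ perturbations.

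Let $Z_n$ be the set of points whose iterates of orders $0,\dots,n$ all lie in the union of these rectangles. By fact 3,

$$\operatorname{area}(Z_n)\le4X(3/60)^n=4X\cdot20^{-n}. \tag{20}$$

This bound also holds in the coordinates $(a,v)$, because $da\,dv=ra^{-k}dp\,dx$ and $ra^{-k}\le1$.

*Step 2: approaching the valley.* Consider the convex set

$$U=\{r\le a\le3r,\ Xa^{-k}\le v\le1\}.$$

We claim that on $U$, for large $r$,

$$0<v_+\le v-\eta/3,\qquad\eta\nabla^2E\preceq\tfrac12\mathrm{Id}. \tag{21}$$

The upper bound on $v_+$ follows from $\partial_vL\ge\operatorname{sech}^21>1/3$.

By (19), both $\eta|\partial_vL|/v$ and $\eta\|\nabla^2L\|$ are at most $C\eta/v^2\le C9^kM/x^2$. This proves the remaining assertions when $x\ge X'$, for a sufficiently large constant $X'$. On $X\le x\le X'$ we have $f>0$ and $\varphi''<0$. Hence $v_+>0$ and $\partial_v^2L<0$ there for large $r$, while by (19) the other entries of $\eta\nabla^2L$ are $O(\eta r^{k-1})=o(1)$. This proves (21).

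By (21) and convexity, the step map $T$ satisfies $\|Tw-Tw'\|\ge\frac12\|w-w'\|$ on $U$. Taking a preimage within $U$ therefore multiplies area by at most $4$.

*Step 3: the area estimate.* Put $n=\lfloor1/(12\eta\lambda)\rfloor$ and $\tau=\min\{1,1/(40\lambda)\}$. Start in the rectangle $[2r,3r]\times(0,\tau]$. Since $|\partial_aL|\le C/a$, we have $(1-3\eta\lambda)a\le a_+\le a$ for $a\ge r$. Thus $r\le a^m\le3r$ for $m\le2n$.

For large $r$ we have $n\eta/3>\tau$. By (21), the trajectory stays in $U$ until a time $m_0\le n$ at which $0<x\le X$. If $E$ never increases, facts 1 and 2 show that $w^{m_0}\in Z_n$. By (20), the initial values for which this happens have area at most

$$\sum_{m_0=0}^n4^{m_0}\cdot4X\cdot20^{-n},$$

which tends to zero as $r\to\infty$.

So monotonicity fails on a subset of the initial rectangle of area at least $r\tau/2$. The Gaussian density there is at least $cr^{-2}$. The probability of this subset is at least $c/r$, which is a constant multiple of $\eta^{1/(2J-2)}$. ∎

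**Proof of Theorem 4(ii).** Put $b=\sqrt2$ and $k=J-2\ge2$. Take the inputs $(1,-b,0,\dots,0)$ and let all targets be zero. Then

$$L=\tfrac12\tanh^2v+\Lambda_k(a,S),\qquad S=S(a,v)=a\tanh v-bv.$$

We construct a trajectory that jumps between the two valleys $a\approx\pm bv$. The construction uses the path stretching argument familiar from topological horseshoes [21].

Since $L$ is even in $v$, it suffices to study the step (3) followed by the reflection $v\mapsto-v$. With $t=-\eta\,\partial_s\Lambda_k(a,S)$, this map is

$$\hat a=qa+t\tanh v-\eta(\partial_a\Lambda_k)(a,S),$$

$$\hat v=-qv+t(b-a\operatorname{sech}^2v)+\eta\tanh v\operatorname{sech}^2v.$$

Let $A=\max\{A_0,(12/\eta)^{1/(k-1)}\}$, where $A_0$ is large and depends only on $J$ and $\lambda$. Since $\eta\le1/(4\lambda)$, we have $A\le C\eta^{-1/(J-3)}$. Define

$$\Sigma=\{a\ge A,\ v\ge a/2,\ -1\le a^kS\le0\}.$$

A *crossing* is a continuous path in $\Sigma$ with $a^kS=0$ at one end and $a^kS=-1$ at the other. The segment $a=A$, $A/2\le v\le A$ contains a crossing, because $S>0$ at its first end and $S<-1$ at its second.

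Take any crossing. Where $S=0$ we have $t=0$. Where $a^kS=-1$, Lemma 6 and $\varphi'(1)>1/4$ give $t\ge\eta a^k/4\ge3a$. Hence there is a subpath on which $t/(qa)$ runs from $1$ to $3$ within $[1,3]$.

On this subpath, $1-\tanh v$ and $\operatorname{sech}^2v$ are $O(e^{-a})$, and $bv=a+O(1)$. Using (19), we get

$$\hat a=qa+t+O(1),\qquad b\hat v=2t-qa+O(1),$$

with constants depending only on $J$ and $\lambda$. In particular $\hat v\ge a/4$, so

$$S(\hat a,\hat v)=2qa-t+O(1).$$

This is positive at one end of the subpath and less than $-1$ at the other. We can therefore choose a further subpath on which $\hat a^kS(\hat a,\hat v)$ runs from $0$ to $-1$ within $[-1,0]$. On it $t=2qa+O(1)$. Since $q\ge1/2$ and $A_0$ is large,

$$\hat a=3qa+O(1)\ge\tfrac54a,\qquad\hat v=\hat a/b+O(1)\ge\hat a/2.$$

Thus the image of this last subpath is again a crossing.

Repeating the construction gives nested nonempty compact parameter intervals on the first crossing. A point in their intersection has $a^0=A$ and $a^m\ge(5/4)^mA$ for all $m$. ∎

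## References

[1] X. Ding and K. Wang, "Convergence of gradient descent algorithm with penalty term for recurrent neural networks", International Journal of Multimedia and Ubiquitous Engineering, vol. 9, no. 9, (2014), pp. 151–158.

[2] R. J. Williams and D. Zipser, "A learning algorithm for continually running fully recurrent neural networks", Neural Computation, vol. 1, (1989), pp. 270–280.

[3] C. M. Kuan, K. Hornik and H. White, "A convergence result for learning in recurrent neural networks", Neural Computation, vol. 6, (1994), pp. 420–440.

[4] D. Xu, Z. Li and W. Wu, "Convergence of gradient method for a fully recurrent neural network", Soft Computing, vol. 14, (2010), pp. 245–250.

[5] D. P. Bertsekas, "Nonlinear Programming", 3rd edition, Athena Scientific, (2016).

[6] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions", SIAM Journal on Optimization, vol. 16, (2005), pp. 531–547.

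[7] H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems", Mathematical Programming, vol. 137, (2013), pp. 91–129.

[8] K. Kurdyka, "On gradients of functions definable in o-minimal structures", Annales de l'Institut Fourier, vol. 48, (1998), pp. 769–783.

[9] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures", Mathematical Programming, (2023), arXiv:2303.03534.

[10] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness", NeurIPS, (2023).

[11] Y. Wang, "Convergence of gradient descent for general neural network architectures beyond the NTK regime", arXiv:2606.23364, (2026).

[12] Y. Wang, I. G. Kevrekidis and M. Belkin, "A theoretical analysis of generalization dynamics in neural networks under gradient descent with weight decay", arXiv:2609.07755, (2026).

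[13] S. Mu and D. Klabjan, "Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness", arXiv:2608.11479, (2026).

[14] J. Miller and M. Hardt, "Stable recurrent models", arXiv:1805.10369, (2018).

[15] V. Patel and A. S. Berahas, "Gradient descent in the absence of global Lipschitz continuity of the gradients", arXiv:2210.02418, (2022).

[16] R. Pascanu, T. Mikolov and Y. Bengio, "On the difficulty of training recurrent neural networks", ICML, (2013).

[17] J. Horn, O. De Jesús and M. T. Hagan, "Spurious valleys in the error surface of recurrent networks: analysis and avoidance", IEEE Transactions on Neural Networks, vol. 20, no. 4, (2009), pp. 686–700.

[18] W. Maass, G. Schnitger and E. D. Sontag, "On the computational power of sigmoid versus Boolean threshold circuits", FOCS, (1991), pp. 767–776.

[19] L. van den Dries, "Tame Topology and O-minimal Structures", Cambridge University Press, (1998).

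[20] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function", Journal of the American Mathematical Society, vol. 9, (1996), pp. 1051–1094.

[21] J. Kennedy and J. A. Yorke, "Topological horseshoes", Transactions of the American Mathematical Society, vol. 353, (2001), pp. 2513–2530.
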